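# A Fault Threshold of Order $1/P$ for Distributed Asynchronous Shortest-Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed shortest-path computation when faults never stop. At every step, each agent suffers with probability $p$ a fault that lets an adversary overwrite its memory and buffers. Links are one-way, and every Read, Update and Write occurs at least once in $P$ steps. On directed graphs of degree at most $\Delta$, we prove that the tolerable fault rate is of order $1/P$, whatever the size of the graph.

If $p\le c_0(\Delta)/P$, an algorithm recovers from any initial state and then gives each agent, at each time, its exact distance with probability $1-O_\Delta(Pp)$. Under additional bounded noise, it meets the known fault-free error bounds with the same probability. If $p\ge(\ln 2)/P$, every algorithm fails on long directed paths.

The agents need no identifiers. They draw random tags, know bounds on $\Delta$, $P$ and the size of the instance, and compute locally by exhaustive search. At rate $c_0/P$, messages are exponential in a bound on the effective diameter. At a smaller rate depending only on $\delta,\Delta,P$, messages of $O(N^\delta)$ entries suffice, where $N$ bounds the number of agents times a fault-free convergence bound.

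## 1 Introduction

Distances to a set of sources are a basic service in packet routing, navigation and the coordination of large device networks. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ agents, positive weights $e_{ij}$ and source set $S$. Write $\mathcal N(i)=\{j:(i,j)\in\mathcal E\}$.

**Problem 1.1.** Using only messages from $\mathcal N(i)$, each agent $i$ must estimate the length $d_i^*$ of a shortest path from $i$ to $S$.

The Adaptive Bellman–Ford (ABF) algorithm sets $d_i=0$ at sources and elsewhere repeats
$$d_i\leftarrow\min_{j\in\mathcal N(i)}(d_j+e_{ij}).$$
It converges asynchronously [2] and is self-stabilizing in the sense of [3]. Mo, Dasgupta and Beal proved synchronous convergence and robustness bounds [4, 5]. Miller, Bianchi and Dörfler [1] extended such bounds to one-way links with race conditions, and to bounded noise in the Read, Update and Write actions. In their bounds, asynchrony multiplies the convergence time by a window length $P$ and leaves the ultimate error unchanged.

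These guarantees require disturbances either to stop or to stay small. In a sufficiently large network, however, some agent is always being corrupted. ABF does not survive this at any positive rate.

**Example 1.2.** Run synchronous ABF on the path $n\to n-1\to\dots\to0$, with unit weights and source $0$. At each step, let each new estimate be reset to zero independently with probability $p$. For $k<\min(n,t)$, a reset of agent $n-j$ at time $t-j$, for any $0\le j\le k$, forces $d_n(t)\le k$. Hence $\Pr[d_n(t)>k]\le(1-p)^{k+1}$. The estimate is typically $O(1/p)$, although $d_n^*=n$.

Reliability under continuing faults is known in other models. Kučera [6] treated a one-way line, and Rajagopalan and Schulman [7] treated general networks, with noisy links but reliable memories. Toom [8] and Gács [9, 10] allowed the cells themselves to fail, and [10] also covers asynchrony. Their automata have finitely many states, but live on regular lattices; see [11] for other tessellations. Maurer and Tixeuil [12] tolerated a constant density of permanently Byzantine nodes on a grid with known coordinates. For a directed planar grid with one-bit messages and a common rule, Makur, Mossel and Polyanskiy [13] conjectured that no information survives. We know of no published threshold theorem for unknown bounded-degree graphs with one-way links, asynchrony and corruptible memory.

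**Contributions:** We work in the execution model of [1], on graphs of degree at most $\Delta$. Agents draw fresh random tags and know bounds on $\Delta$, $P$ and the size of the instance.

- We give an algorithm that tolerates adversarial overwrites at any rate $p\le c_0(\Delta)/P$. After a transient, each agent satisfies the error bounds of [1] at each time with probability $1-O_\Delta(Pp)$. Messages are exponential in a bound on the effective diameter (Theorem 4.3).
- We show that no algorithm tolerates $p\ge(\ln2)/P$ on long paths (Theorem 4.4). Up to constants depending on $\Delta$, asynchrony therefore divides the fault threshold by exactly $P$.
- At a smaller rate, still independent of the graph size, we reduce messages to an arbitrarily small power of the instance size (Theorem 4.6 and Corollary 4.7).
- With identifiers, the same thresholds let each agent learn all inputs that can reach it, and hence compute any function of them (Corollary 5.1).

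A directed path has no spare routes in space. It has many in space and time, because a value may wait in memory before moving on. Our agents record these routes and consider every history with sparse faults that explains the record. The main lemma shows that two such histories share an uncorrupted route, even when they disagree about the schedule and the graph.

Recording routes to defeat forgery goes back to Dolev [14]. Reasoning over all consistent histories is set-membership estimation [15], and discarding extreme values is standard in approximate agreement [16]. The proof adapts the contour method of oriented percolation [17] to two different time scales at once.

Section 2 states the model and Section 3 the algorithm. Section 4 gives the robustness bounds and their converse. Section 5 treats other tasks, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Asynchronous Execution

Agent $i$ addresses $\mathcal N(i)$ through ports $1,\dots,|\mathcal N(i)|$. Its program, port weights and source status are read-only. All other data lie in *registers*. Each agent has a memory, and each edge $(i,j)$ has an outbox owned by $j$ and an inbox owned by $i$. As in [1], there are three actions:

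- **Write**$(i,j)$ copies the memory of $j$ to the outbox.
- **Read**$(i,j)$ copies the outbox to the inbox.
- **Update**$(i)$ recomputes the memory of $i$ from that memory and the inboxes of $i$.

At each step $t=1,2,\dots$, a queue of actions is executed in arbitrary order, with each action occurring at most once. The estimate $d_i(t)$ is a field of the memory of $i$ at the end of step $t$. Unlike in [1], a register may hold more than one number.

### 2.2 Noise and Fault Model

When a distance value crosses an edge, the three actions perturb it by a total amount in $[-\epsilon_{\min},\epsilon_{\max}]$. Other fields are copied exactly.

Let $\mathcal G^-$ have weights $e_{ij}-\epsilon_{\min}$ and distances $d_i^-$. The effective diameter $\mathcal D(\mathcal G)$ is the largest number of nodes on a shortest path to $S$. The ultimate bounds of [1] are
$$B^+=(\mathcal D(\mathcal G)-1)\epsilon_{\max},\qquad B^-=(\mathcal D(\mathcal G^-)-1)\epsilon_{\min}.$$
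Evaluating a shortest path of $\mathcal G^-$ in $\mathcal G$ gives $d_i^-\ge d_i^*-B^-$.

**Definition 2.1.** Agent $i$ is *accurate* at time $t$ if $-B^-\le d_i(t)-d_i^*\le B^+$. Without noise, this means $d_i(t)=d_i^*$.

A *fault* is a pair $(i,t)$. It lets an adversary overwrite each register owned by $i$ once, with arbitrary contents, at arbitrary positions in the queue of step $t$. In particular, the result of any action can be replaced. Faults are not announced.

### 2.3 Assumptions

- **A1** Every agent has a path to $S$. All in-degrees and out-degrees are at most $\Delta$.
- **A2** Every action occurs at least once in any $P$ consecutive steps.
- **A3** $\epsilon_{\max}\ge0$ and $0\le\epsilon_{\min}<e_{\min}:=\min e_{ij}$.
- **A4** The random set $\Phi$ of faults satisfies $\Pr[F\subseteq\Phi]\le p^{|F|}$ for every finite $F$.
- **A5** Each Update receives a *tag*, and distinct Updates receive distinct tags.

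The window assumption of [1] implies A2 with the same $P$. Independent faults of rate $p$ satisfy A4. Private uniform draws from $[0,1]$ satisfy A5 almost surely. Tags are only tested for equality, and stored tags can be corrupted or copied.

The initial state, schedule, noise and forged contents may depend on all of $\Phi$ and on all tags.

## 3 A Fault-Tolerant Algorithm

### 3.1 Route Tables

Fix an integer $\ell\ge1$ and set
$$\theta=30P\ell,\qquad \eta=\frac1{1000\Delta}.$$
Let $\mathcal W$ be the set of words over $\{0,1,\dots,\Delta\}$ with at most $\theta$ zeros and at most $\ell$ nonzero letters. A word describes a route backwards in time: $0$ means "from memory", and $k\ge1$ means "from port $k$". Deleting the zeros of a word gives its *address*.

Each register holds a table indexed by $\mathcal W$. An entry is blank, or consists of a *label* and a *value* in $\mathbb R\cup\{+\infty\}$. The label of an Update is its tag together with the type of its agent. The type is either "source" or the number of ports. The table size satisfies
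$$|\mathcal W|\le(\ell+1)\Delta^\ell\binom{\theta+\ell+1}{\ell+1}\le(170\Delta P)^{\ell+1}.\tag{1}$$

**Algorithm 1** (Update $u$ of agent $i$).

1. Give the empty word the label of $u$.
2. If $i\in S$, set $x(u)=0$, leave all other entries blank, and go to step 5.
3. Copy entry $w$ of the old memory to entry $0w$. For each port $k$, copy entry $w$ of its inbox to entry $kw$, adding the port weight to the value. Discard words outside $\mathcal W$, and leave the remaining nonempty words blank.
4. Compute $x(u)$ by (3) below.
5. Store $x(u)$ as the value of the empty word. This field is the estimate $d_i$.

The labels evolve independently of the values.

### 3.2 Some Definitions

Let $v$ be an Update of a non-source agent after step $3P$. Its *parent* for input $0$ is the preceding Update $v^-$ of the same agent. This input is *clean* if the memory is not overwritten between $v^-$ and $v$.

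For a port $k$, take the last Read on that edge before $v$, the last Write before that Read, and the last Update of the sender before that Write. This Update is the parent $\phi_k(v)$. Let $H_k(v)$ be the set of overwrites of

- the sender's memory between $\phi_k(v)$ and the Write,
- the outbox between the Write and the Read,
- the inbox between the Read and $v$.

Input $k$ is *clean* if $H_k(v)=\varnothing$.

**Definition 3.1.** Let $u$ be an Update after step $2\theta$. Starting from $u$, follow the parents named by the letters of $w\in\mathcal W$, and call the last Update $u\cdot w$. The word $w$ is *trusted at $u$* if all these inputs exist and are clean, and $u\cdot w$ occurs fewer than $\theta$ steps before $u$. Sources have no inputs.

By induction on its length, a trusted word carries the label of $u\cdot w$. Its value satisfies
$$\operatorname{val}(w)=x(u\cdot w)+\sum(e_{ij}+\text{noise}),\tag{2}$$
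where the sum runs over the walk described by its address.

**Definition 3.2.** The *cell* $(i,s)$, for $s\ge1$, consists of the pairs $(i,t)$ with $\lceil t/P\rceil=s$. Two cells $(i,s)$ and $(j,s')$ are adjacent if $|s-s'|\le5$ and the agents are equal or joined by an edge in either direction. A cell is *good* if every finite connected set $K$ of cells containing it holds at most $\eta|K|$ faults. Otherwise it is *bad*. An Update is good or bad according to its cell.

### 3.3 Estimation Rule

An agent cannot observe which words are trusted. It considers all possibilities that have sparse faults.

**Definition 3.3.** An *explanation* of $u$ is a good Update $u'$ after step $2\theta$, in any execution satisfying A2 and A5, whose table has the same labels and blanks as that of $u$. That execution may have any graph with degrees at most $\Delta$, any sources, any initial state and any faults.

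For an explanation $u'$ and an address $a$ of length $\ell$, define
$$V_S(u')=\min\{\operatorname{val}(w): w\text{ is trusted at }u'\text{ and has a source label}\},$$
$$V_a(u')=\max_{|Z|\le\ell/4}\min\{\operatorname{val}(w): w\text{ is trusted at }u',\text{ has address }a,\text{ and has label}\notin Z\}.$$
Here $Z$ ranges over sets of labels, $\min\varnothing=+\infty$, and values are always read from the actual table of $u$.

The algorithm has two modes. In *direct mode*, $V=V_S$. In *relay mode*, $V=\min\{V_S,\min_aV_a\}$, so estimates made $\ell$ hops away are also used. In both modes,
$$x(u)=\max\Big\{0,\ \max_{u'\text{ explains }u}V(u')\Big\},\tag{3}$$
with $x(u)=0$ if there is no explanation.

**Remark 3.4.** Explanations involve only labels, so (3) is not circular. It is also a finite search. An explanation can be restricted to the agents within $\ell+1$ hops and to at most $2\theta+P$ preceding steps, and tags matter only through equality. We make no claim that this search is efficient.

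## 4 Robustness

### 4.1 Two Lemmas

The first lemma is deterministic. It says that no explanation can hide a real path.

**Lemma 4.1 (Crossing).** Assume the degree bound, A2 and A5. Let $u$ be a good Update after step $2\theta$, and let $u'$ explain it. Let an address $a$ of length $1\le h\le\ell$ describe a simple path $i_0,\dots,i_h$ from the agent of $u$, with $i_0,\dots,i_{h-1}\notin S$. Let $X$ be a set of at most $\ell/2$ labels, with $X=\varnothing$ if $h<\ell$.

Then some word with address $a$ is trusted at both $u$ and $u'$, and has its label outside $X$.

*Proof.* See Appendix A. ∎

Call the window of cells $(i,s-30\ell),\dots,(i,s)$ *crowded* if more than $\ell/(4P)$ of them are bad. Cells with nonpositive index are omitted.

**Lemma 4.2.** Assume the degree bound and A4.

(a) There are $c_1,C_1>0$, depending only on $\Delta$, such that for $p\le c_1/P$ each cell is bad with probability at most $C_1Pp$.

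(b) There are $p_1,\gamma>0$, depending only on $\Delta$ and $P$, such that for $p\le p_1$ each window is crowded with probability at most $p^{2\gamma\ell}$.

*Proof.* See Appendix B. ∎

### 4.2 The Fault Threshold

**Theorem 4.3.** There are $c_0,C_0>0$, depending only on $\Delta$, with the following property. Under A1–A5, let $p\le c_0/P$ and run direct mode with $\ell\ge\mathcal D(\mathcal G)$. Then, for every agent $i$ and every $t\ge61P\ell$,
$$\Pr[i\text{ is not accurate at time }t]\le C_0Pp\le\tfrac14.$$

*Proof.* See Appendix C. ∎

The converse holds for all algorithms in this register model in which a weight is given only to the endpoints of its edge. They may use unbounded registers, identifiers, randomness and knowledge of the topology.

**Theorem 4.4.** Let $p\ge(\ln2)/P$, so that $\beta:=2(1-p)^P<1$. Fix an algorithm, $n\ge2$, $t\ge1$ and $\Lambda>0$. There are weights on the path $n\to\dots\to0$ with $S=\{0\}$, and a noise-free execution satisfying A2 with independent faults of rate $p$, such that
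$$\Pr\big[|d_n(t)-d_n^*|>\Lambda\big]\ge\tfrac12(1-\beta^{n-1}).$$

*Proof.* See Appendix D. ∎

Thus the supremum of the rates at which failure probability at most $1/4$ is achievable for all network sizes lies between $c_0/P$ and $(\ln2)/P$.

**Remark 4.5.** The order $Pp$ in Theorem 4.3 is also optimal. If an agent Updates once every $P$ steps, independent faults can overwrite its estimate within that period with probability $1-(1-p)^P$. This is at least $Pp/2$ when $Pp\le1$. The guarantee must also be stated agent by agent, since about $np$ agents are hit at every step.

### 4.3 Small Messages

Relay mode allows $\ell$ to be much smaller than the diameter. Define
$$T=\max\left\{\mathcal D(\mathcal G),\ \left\lceil\frac{\max_i d_i^-}{e_{\min}-\epsilon_{\min}}\right\rceil\right\}.$$
The time $PT$ has the form of the fault-free convergence bounds of [1] for nonnegative initial estimates.

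**Theorem 4.6.** There is $p_2=p_2(\Delta,P)>0$ with the following property. Under A1–A5, let $p\le p_2$ and run relay mode with any $\ell\ge1$. Then, for every agent $i$ and every $t\ge30PT+91P\ell$,
$$\Pr[i\text{ is not accurate at time }t]\le C_0Pp+nT\,p^{\gamma\ell}.$$

*Proof.* See Appendix E. ∎

**Corollary 4.7.** For every $\delta>0$ there is $p_\delta>0$, depending only on $\delta,\Delta,P$, with the following property. Assume A1–A5 and $p\le p_\delta$, and let the agents know a bound $N\ge nT$. Then tables of $O(N^\delta)$ entries make each agent accurate with probability at least $1-(C_0+1)Pp$ at each time $t\ge30PT+O(1+\log N)$. The implied constants depend only on $\delta,\Delta,P$.

*Proof.* Choose $p_\delta\le p_2$ with $\log(170\Delta P)\le\delta\gamma\log(1/p_\delta)$, and set
$$\ell=\left\lceil\frac1\gamma\left(1+\frac{\log N}{\log(1/p_\delta)}\right)\right\rceil.$$
Then $Np^{\gamma\ell}\le p$, and (1) gives $|\mathcal W|\le(170\Delta P)^{2+1/\gamma}N^\delta$. ∎

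## 5 Most Probable Path and Other Tasks

As observed in [1], the most probable path problem with link success probabilities $\pi_{ij}\in(0,1)$ is a shortest-path problem with weights $-\log\pi_{ij}$. Section 4 therefore applies to it. With identifiers, shortest paths also suffice to protect arbitrary computations on fixed inputs.

**Corollary 5.1.** Assume the degree bound, A2, A4 and A5, with no additive noise. Give the agents distinct read-only identifiers in a known range $\{1,\dots,N\}$ and read-only inputs of $b$ bits. If $p\le c_0/P$, there is an algorithm with the following guarantee. At each time $t\ge61PN$, with probability at least $1-C_0Pp$, a given agent holds the exact list of identifiers and inputs of all agents reachable from it.

If $p\le p_{\delta/2}$, registers of $O((b+1)N^{1+\delta})$ entries suffice. The probability is then at least $1-(C_0+1)Pp$, for $t\ge30PN+O(1+\log N)$.

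*Proof.* Prefix each input with a $1$. For each identifier $z$ and each bit position, run one instance with unit weights. Its source set is $\{z\}$ if that agent exists and that bit is $1$, and is empty otherwise. Decode the bit as $1$ exactly when the estimate is below $N$.

Use direct mode with $\ell=N$, or relay mode with $T=N$ and the value of $\ell$ that Corollary 4.7 gives for $N^2$ and $\delta/2$. The inequalities in Appendices C and E remain valid when some distances are infinite. They give an estimate of at least $N$ if no source is reachable, and at most $N-1$ otherwise. The exceptional events in those appendices depend only on $\Phi$, so they are the same for all instances. ∎

## 6 Conclusion

On bounded-degree directed graphs, agents with fresh tags can maintain shortest distances while all their registers are corrupted at a constant rate. The tolerable rate is $\Theta_\Delta(1/P)$, independently of the size of the network. The result concerns possibility: our thresholds are very small, and the local search is expensive.

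Three questions remain open. Can polynomial-size messages attain the rate $c(\Delta)/P$ on all bounded-degree graphs? Do polylogarithmic messages and efficient Updates suffice at some constant rate? Can the tags be removed?

## Appendix A: Proof of Lemma 4.1: Crossing

We use three consequences of A2 and Section 3.2.

- **(F1)** The parent $v^-$ precedes $v$ by between $1$ and $P$ steps. The parent $\phi_k(v)$ precedes it by between $0$ and $3P$ steps.
- **(F2)** The Read, Write and Update traced back from $v$ are nondecreasing in $v$. Hence $\phi_k$ is monotone. Also, the Updates $v$ of an agent for which $H_k(v)$ contains a given overwrite are consecutive, and occur at most $3P$ steps after it.
- **(F3)** If $H_k(v)\ne\varnothing$, the labels that $v$ receives on port $k$ are those forged by the latest overwrite in $H_k(v)$.

Suppose that the required word does not exist. Call the actual execution and the execution of $u'$ the two *worlds*. The *depth* of an Update is the number of steps by which it precedes $u$ or $u'$ in its world. We will find a connected set of cells with too many faults in one of the worlds.

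### A.1 The common graph

Consider the prefixes $w$ of words $0^{k_1}a_1\cdots0^{k_h}a_h$ that are trusted in both worlds. For each such $w$, the Updates $u\cdot w$ and $u'\cdot w$ have the same label. By A5, this pairs Updates of the two worlds one-to-one. Call each pair a *site*, and call $(u,u')$ the *root*.

A site is in *column* $y$ if its actual Update belongs to $i_y$. In the other world, the sites of one column also belong to a single agent, and consecutive columns belong to neighboring agents. Those agents may repeat.

The two members of a site $v$ in column $y<h$ have the same type. Both therefore have a memory input and a port $a_{y+1}$. Write $\phi$ and $H$ for this port.

Join $v$ to $v^-$ by a *vertical edge*, or to $\phi(v)$ by a *cross edge*, when that input is clean in both worlds and the parent has depth below $\theta$ in both. A word reaching $v$ has fewer than $\theta$ zeros, so the extended word is in $\mathcal W$ and the parent is again a site.

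The resulting graph $R$ is finite and connected. By our supposition, every site in column $h$ has its label in $X$. Since $2\eta<1$, no fault lies in or next to the root's cell in either world. Thus the root has both of its edges.

### A.2 Breaks

A site $v$ in a column $y<h$ is a *break* if, in at least one world, its memory input is not clean or $H(v)\ne H(v^-)$.

Each break is caused by a fault in one of the worlds. In that world, the fault lies at the same or a neighboring agent, at most $4P$ steps earlier.

One fault causes at most $7\Delta$ breaks. It spoils at most one memory input. Its memory overwrite affects at most $\Delta$ edges, and its at most $2\Delta$ buffer overwrites affect one edge each. By (F2), each overwrite changes $H$ at most twice on each affected edge. The total is at most $1+6\Delta$.

### A.3 The boundary walk

Draw each actual Update of $i_y$ at the point $(y,\text{its step})$, and draw edges as straight segments. Since $\phi$ is monotone, $R$ is a plane graph.

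For a site $v$ in a column $y<h$, let $Q(v)$ be the quadrilateral or triangle with actual corners $v,\phi(v),\phi(v^-),v^-$. Its interior meets no edge of $R$.

Start at the root and walk clockwise around the outer face of $R$, keeping that face on the left. Each side of an edge is traversed at most once. Stop when the circuit is complete, or at the first site whose depth in either world is at least $\theta-12P$.

Visited sites have depth below $\theta-9P$ in both worlds. Every site examined below is at most $4P$ deeper than a visited site. The depth limit therefore removes none of its edges.

Call $v$ *exposed* if the walk makes the downward step $v\to v^-$ or the leftward step $\phi(v)\to v$. In either case, the interior of $Q(v)$ lies in the outer face. We charge each exposed site as follows.

**Type I: the cross edge of $v$ is in $R$.** If $v$ is a break, charge $v$.

Otherwise, the edges from $v$ to $v^-$ and from $v^-$ to $\phi(v^-)$ are also in $R$. Since $Q(v)$ is not enclosed, $\phi(v)\ne\phi(v^-)$, and descending from $\phi(v)$ along edges of $R$ stops at a site $z$ above $\phi(v^-)$. Charge $z$.

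The sites on this descent are consecutive Updates in both worlds, and none is $\phi(v^-)$. Hence $z$ is later than $\phi(v^-)$ in both worlds, and is at most $4P$ deeper than $v$. Its vertical edge is missing, so it is a break or lies in column $h$.

The segment from $z$ to $z^-$ lies on the right side of only one region $Q(v)$. Thus each break receives at most two Type I charges, and each site in column $h$ receives at most one.

**Type II: the cross edge of $v$ is not in $R$.** Then $H(v)\ne\varnothing$ in at least one world. Descend from $v$ to the first break $b$, possibly $v$ itself, and charge $b$.

We claim that this descent spans at most $3P$ steps in *both* worlds. Along it, the vertical edges are clean and $H$ is constant in each world. In a world where $H\ne\varnothing$, the claim follows from (F2).

Moreover, by (F3), all sites of the descent receive the same label in the empty-word entry of their port input. If the common trusted word $w$ reaches such a site, that label appears in entry $wa_{y+1}$ at the root. It is therefore the same in the other world. If $H=\varnothing$ there, A5 forces all these sites to have the same parent on this port, and (F1) proves the claim.

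The claim applies to every initial part of the descent. So the descent stays within the depth limit, and $b$ exists. In each world, the Type II downward steps charged to one break move back in time by at most $3P+P=4P$ in total.

### A.4 The length of the walk

Let $J$ be the number of distinct breaks charged, and $n_1$ the number of Type I exposed sites. Let $n_\leftarrow$ and $n_\rightarrow$ count leftward and rightward steps. Then
$$n_\leftarrow\le n_1\le2J+|X|.\tag{4}$$
The term $|X|$ can be omitted if column $h$ contains no site.

In each world, only downward and rightward steps move back in time. Their total displacement is at most
$$P\,(3n_\rightarrow+n_1+4J).\tag{5}$$

*Suppose that the circuit is completed.* Then $n_\rightarrow=n_\leftarrow\ge1$. If column $h$ contains a site, then $X\ne\varnothing$ and $h=\ell$. The outer boundary reaches that column, so $n_1\ge\ell\ge2|X|$. Whether or not column $h$ contains a site, (4) gives $n_1\le4J$.

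*Suppose that the walk stops early.* Then $n_\rightarrow\le n_\leftarrow+\ell$. In one world the displacement is at least $\theta-12P\ge18P\ell$, so (4) and (5) give
$$18\ell\le4n_1+3\ell+4J\le12J+5\ell.$$
Hence $\ell\le J$, $n_1\le\frac52J$ and $n_\rightarrow\le\frac72J$.

In both cases, $J\ge1$ and $n_1,n_\leftarrow,n_\rightarrow\le4J$. By (5), the walk moves back by at most $20PJ$ steps in either world. No site is later than the root, so its total variation in time is at most $40PJ$ in either world.

### A.5 A dense set of cells

Choose a world whose faults cause at least $J/2$ of the charged breaks, and measure time in that world.

Follow the walk. Mark the root, every site entered along a cross edge, and every site whose time differs by at least $P$ from that of the last mark. There are at most $1+8J+40J\le49J$ marks.

Consecutive marks lie at equal or neighboring agents and at most $4P$ steps apart. Every charged break lies within one edge and $5P$ steps of a mark.

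Let $K$ consist of the cells of the marks, the cells of the charged breaks, and the cell of one causing fault for each charged break caused in this world. Then $K$ is connected, contains the root's cell, and has at most $51J$ cells. By A.2, the number of faults in $K$ is at least
$$\frac{J}{14\Delta}\ge\frac{|K|}{714\Delta}>\eta|K|.$$
This contradicts the goodness of $u$ or of $u'$. ∎

## Appendix B: Proof of Lemma 4.2: Rarity of Bad Cells

Put $q=Pp\le1$, $\kappa=11(2\Delta+1)$ and $A=\mathrm e\kappa^2$. The cell graph has degree at most $\kappa$. Traversing a spanning tree shows that at most $\kappa^{2m}$ connected sets of size $m$ contain a given cell.

Let $f=\lfloor\eta m\rfloor+1$. By A4, a fixed set of $m$ cells holds more than $\eta m$ faults with probability at most
$$\binom{Pm}{f}p^f\le\frac{m^f}{f!}q^f\le\mathrm e^mq^{\max(1,\eta m)}.\tag{6}$$

**(a)** Choose $c_1$ with $Ac_1^{\eta/2}\le1/2$. For $q\le c_1$, a cell is bad with probability at most
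$$\sum_{m\ge1}A^mq^{\max(1,\eta m)}\le q\sum_{m\le2/\eta}A^m+q\sum_{m>2/\eta}(Aq^{\eta/2})^m\le C_1q.$$

**(b)** Suppose that a window is crowded. For each of its bad cells $(i,s)$, choose a connected set that witnesses badness. A witness of size $m$ has all its time indices in $[s-5m,s+5m]$.

Process the witnesses in order of decreasing size. Keep one if its interval is disjoint from those already kept. The kept witnesses are disjoint, and every bad cell of the window is within $10m$ indices of the center of a kept witness of some size $m$. Their total size $M$ therefore satisfies $21M>\ell/(4P)$. Their union holds more than $\eta M$ faults.

Let $\rho=Aq^\eta$, and take $p$ small enough that $\rho\le1/4$. The window has at most $31\ell$ cells, each the center of at most one kept witness. Apply (6) to the union and sum over all choices. Since $M>\ell/(84P)$, the probability of crowding is at most
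$$\rho^{\ell/(168P)}\Big(1+\sum_{m\ge1}\rho^{m/2}\Big)^{31\ell}\le\Big(2^{31}(AP^\eta p^\eta)^{1/(168P)}\Big)^\ell.$$
With $\gamma=\eta/(400P)$, this is at most $p^{2\gamma\ell}$ once $p\le p_1(\Delta,P)$. ∎

## Appendix C: Proof of Theorem 4.3: Direct Mode

Fix a shortest-path forest of $\mathcal G$. Let $h_i\le\mathcal D(\mathcal G)-1$ be the number of edges on the path of agent $i$. This path is simple and meets $S$ only at its end.

We claim that every good Update $u$ of $i$ after step $2\theta$ satisfies
$$d_i^-\le x(u)\le d_i^*+h_i\epsilon_{\max}.\tag{7}$$
This is immediate for sources, so let $i\notin S$.

The Update $u$ explains itself. By (2), every word trusted at $u$ with a source label has value at least $d_i^-$. Hence $x(u)\ge V_S(u)\ge d_i^-$.

Now let $u'$ be any explanation. Apply Lemma 4.1 to the forest path of $i$, with $X=\varnothing$. The resulting word is trusted at $u$, so it has a source label and value at most $d_i^*+h_i\epsilon_{\max}$. It is also trusted at $u'$, so the same bound holds for $V_S(u')$. Maximizing over $u'$ proves (7).

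For $t\ge61P\ell$, the last Update of $i$ occurs in $(t-P,t]$, and thus after step $2\theta$. This interval meets at most two cells of $i$. If they are good, they contain no fault, so $d_i(t)=x(u)$ and (7) gives accuracy.

Lemma 4.2(a) completes the proof, with $C_0=2C_1$ and $c_0=\min\{c_1,1/(4C_0)\}$. ∎

## Appendix D: Proof of Theorem 4.4: The Converse

Consider two instances with unit weights, except that $e_{1,0}=1$ in one and $e_{1,0}=2+2\Lambda$ in the other. Couple them with the same initial state, faults and private randomness.

All actions take place at multiples of $P$: first the Updates, then the Writes, then the Reads. A fault resets the memory and inbox of its agent to fixed contents at the start of the step.

Let $k\ge2$. The Update in cell $(k,s)$ can give different results in the two instances only if that cell has no fault and the results differ in cell $(k,s-1)$ or $(k-1,s-1)$.

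A difference in the memory of agent $n$ at time $t$ therefore requires a backward chain of $n-1$ distinct fault-free cells, starting at the cell of its last Update. There are at most $2^{n-2}$ such chains. Each is fault-free with probability $(1-p)^{P(n-1)}$.

The two estimates thus agree with probability at least $1-\beta^{n-1}$. The true distances differ by more than $2\Lambda$, so whenever the estimates agree, one of them has error greater than $\Lambda$. One of the two instances therefore satisfies the stated bound. ∎

## Appendix E: Proof of Theorem 4.6: Relay Mode

Put $\bar e=e_{\min}-\epsilon_{\min}$, $\bar r=\lceil T/\ell\rceil$ and $t_0=t-P-\bar r\theta$. The assumption on $t$ gives $t_0\ge2\theta$.

Consider the windows whose last cell meets $(t_0,t]$. There are at most $n(30\ell\bar r+2)\le62nT\ell$ of them. Choose $p_2\le\min\{p_1,c_0/P\}$ with $p_2^\gamma\le1/62$. By Lemma 4.2(b), one of these windows is crowded with probability at most
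$$62nT\ell\,p^{2\gamma\ell}\le nTp^{\gamma\ell}.$$
Assume that none is. Then, for every step $t'\in(t_0,t]$, each agent has at most $\ell/4$ bad Updates in $(t'-\theta,t']$.

We prove by induction on $r=0,\dots,\bar r$ that every good Update $u$ of any agent $i$ in $(t_0+r\theta,t]$ satisfies
$$x(u)\ge\min\{d_i^-,\ r\ell\bar e\},\tag{8}$$
$$x(u)\le d_i^*+h_i\epsilon_{\max}\quad\text{if }h_i\le r\ell.\tag{9}$$
Both statements hold for sources. They hold for $r=0$ because $x(u)\ge0$. Let $r\ge1$ and $i\notin S$. Every word trusted at $u$ ends at an Update in $(t_0+(r-1)\theta,t]$.

**Underestimates.** Use $u$ as its own explanation. As in Appendix C, $V_S(u)\ge d_i^-$.

Let $a$ have length $\ell$. If no trusted word has this address, then $V_a(u)=+\infty$. Otherwise, all such words follow one walk to an agent $j$. Let $L\ge\ell\bar e$ be its length in $\mathcal G^-$.

Take for $Z$ the labels of the bad Updates of $j$ in the last $\theta$ steps, so that $|Z|\le\ell/4$. By (2) and the induction hypothesis, every remaining word has value at least
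$$L+\min\{d_j^-,(r-1)\ell\bar e\}\ge\min\{d_i^-,r\ell\bar e\}.$$
This proves (8).

**Overestimates.** If $h_i\le\ell$, the upper bound of Appendix C applies, because $V\le V_S$.

Let $\ell<h_i\le r\ell$. Let $a$ describe the first $\ell$ edges of the forest path of $i$, ending at $j$. Fix an explanation $u'$ and a set $Z$ with $|Z|\le\ell/4$.

Apply Lemma 4.1 with $X$ equal to $Z$ together with the labels of the bad Updates of $j$ in the last $\theta$ steps. We obtain a word that is trusted at both $u$ and $u'$, has its label outside $Z$, and ends at a good Update of $j$. By (2) and the induction hypothesis, its value is at most
$$(d_i^*-d_j^*)+\ell\epsilon_{\max}+d_j^*+h_j\epsilon_{\max}=d_i^*+h_i\epsilon_{\max}.$$
Since $Z$ and $u'$ were arbitrary, (9) follows.

Finally, $\bar r\ell\ge T$, so (8) and (9) give (7) for every good Update in $(t-P,t]$. As in Appendix C, the cells of $i$ that meet this interval are good except with probability at most $C_0Pp$. Adding the two failure probabilities proves the theorem. ∎
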